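\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,booktabs}
\usepackage{tikz}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\problemdef}[3]{%
\begin{center}
\begin{minipage}{0.95\textwidth}
\noindent\textsc{#1}\\[4pt]
\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:} & #2\\
\textbf{Question:} & #3
\end{tabularx}
\end{minipage}
\end{center}}

\title{Who can win?\\A Pigeonhole Proof of Hardness for Plurality\\in Liquid Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the agents in a liquid democracy may approve several representatives, the outcome can depend on which representatives are selected.
Bentert, Boehmer, Rymar, and Tannenberg proved that it is NP-hard to decide whether some selection makes a given alternative a plurality winner, even for three alternatives and acyclic election graphs of outdegree and depth at most two.
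We give a simpler proof of this theorem with all of these restrictions.
We keep the layout of their construction but make it symmetric in the two rival alternatives, so that one use of the pigeonhole principle replaces their balancing agents and their exact vote count.
We also give short proofs of their two hardness theorems on bribery by adding and deleting arcs, for two alternatives and the same class of graphs.
\end{abstract}

\section{Introduction}

In liquid democracy, an agent who does not wish to vote can hand its vote to another agent, who may pass it on in turn.
If agents name several acceptable recipients, then one recipient per agent has to be selected before the votes can be counted.
The acceptable choices form the \emph{election graph}, and a cycle-free selection is a \emph{delegation}.
Different delegations may have different winners, so a losing alternative will want to know whether it could have won.

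Under the plurality rule, this question is called \textsc{Plurality-One Winner Determination}.
Bentert, Boehmer, Rymar, and Tannenberg~\cite[Theorem~1]{BBRT} showed that it is NP-hard for three alternatives, even if the election graph is acyclic and has outdegree and depth at most two.
The difficulty is that an alternative without a majority needs the remaining votes to be divided well between its rivals.
Our aim is to prove this theorem with as little machinery as possible.

\paragraph{Related Work.}
The model with several delegation options is due to G\"olz et al.~\cite{GKMP}, who showed that the smallest achievable maximum voting weight is NP-hard to approximate.
Dey et al.~\cite{DMS} showed that minimizing this weight is NP-hard already for three sinks.
Both reductions start from the problem of finding two disjoint directed paths, and they do not produce acyclic graphs of bounded depth.
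Later work on control in liquid democracy~\cite{AIJMT,AJLP} concerns different models.
The only earlier proof of the theorem that we know of is the original one~\cite{BBRT}.

We take the layout of our construction from that proof: edges delegate to their endpoints, vertices carry weight and choose between two rivals, and a third alternative has a fixed score.
Weighted incidence graphs were used earlier to show that it is hard to cut a graph into connected parts of equal size~\cite{DF}.
Our source problem is a variant of the textbook problem \textsc{Half-Clique}~\cite{Sipser}, and the padding that shows its hardness is standard.

\paragraph{Our Contribution.}
The proof in~\cite{BBRT} pads a \textsc{Vertex Cover} instance $\langle (W,E),\ell\rangle$ and reduces it to \textsc{Equal Power Delegation}, the problem of splitting all votes exactly in half.
To this end, it gives one side $(|W|-2\ell)(|W|+|E|)-|E|$ extra voters.
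From an exact split, it then rules out that this side has more than $\ell$ vertices, rules out that it has fewer, and deduces that it has all edges.
A second reduction adds the third alternative.

In Section~\ref{sec:win}, we instead pad until the graph has $2q-1$ vertices and the task is to find $q$ independent ones.
The two rivals can then be treated alike.
One of them must receive $q$ vertices, and this already gives it as many votes as our alternative has.
So if our alternative wins, then there is no edge between these vertices.
The size of the solution thus comes from the pigeonhole principle and no longer has to be enforced.
Table~\ref{tab:compare} compares the two proofs.
The only outside fact that ours uses is the NP-hardness of \textsc{Independent Set}.

\begin{table}[t]
\centering
\caption{The two hardness proofs for \textsc{Plurality-One Winner Determination}. Both begin by padding the input graph.}
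\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
 & Bentert et al.~\cite{BBRT} & Section~\ref{sec:win}\\
\midrule
Reductions after padding & two & one\\
Agents that balance the rivals & $(|W|-2\ell)(|W|+|E|)-|E|$ & none\\
Fact used about a rival's score & its exact value & an upper bound\\
Size of the extracted solution & bounded from both sides & pigeonhole principle\\
\bottomrule
\end{tabular}
\end{table}

In Section~\ref{sec:bribe}, which is independent of Section~\ref{sec:win}, we reprove the other two hardness theorems of~\cite{BBRT}, on \textsc{Election Bribery}.
In each case, one inequality replaces the exchange arguments that bring a bribery into a normal form.
We do not revisit the algorithms of~\cite{BBRT}.

\section{Preliminaries}

\paragraph{Graph Theory.}
A \emph{DAG} is a directed graph without directed cycles, and its \emph{depth} is the largest number of arcs on a directed path.
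For a set $K$ of vertices of an undirected graph, $e(K)$ is the number of edges with both endpoints in $K$.
\textsc{Independent Set} and \textsc{Clique} ask whether a given graph has $k$ pairwise non-adjacent or $k$ pairwise adjacent vertices, respectively.
Both are NP-hard~\cite{Karp} and W[1]-hard with respect to $k$~\cite{DowneyFellows}.

\paragraph{Election Graphs.}
We use the model of~\cite{BBRT}.
An \emph{election graph} is a directed graph in which a sink can be reached from every vertex.
Its sinks are the \emph{alternatives}, and its other vertices are the \emph{agents}.
An agent \emph{approves} its out-neighbors.
To give an agent or alternative $v$ a \emph{follower} means to add a new agent that approves only $v$.

\paragraph{Delegations.}
A \emph{delegation} keeps exactly one outgoing arc of each agent, in such a way that no cycle remains.
In a DAG, any choice of one arc per agent is a delegation.
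The kept arcs lead each agent to a unique alternative, and the agent \emph{votes for} this alternative.

\paragraph{Voting Rules.}
An alternative is a \emph{plurality winner} of a delegation if no alternative has more votes.
It is a \emph{majority winner} if at least half of the agents vote for it.
With two alternatives, these conditions are equivalent.

\section{Winner Determination}\label{sec:win}

This section contains the proof of the main theorem, which concerns the following problem.

\problemdef{Plurality-One Winner Determination}
{An election graph $G$ and an alternative $r$.}
{Does $G$ have a delegation in which $r$ is a plurality winner?}

We first put \textsc{Independent Set} into the form that we need.

\begin{lemma}\label{lem:pad}
Given a graph with $2q-1$ vertices and at least one edge, it is NP-hard to decide whether it has an independent set of size $q$.
\end{lemma}

\begin{proof}
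Take an instance of \textsc{Independent Set} with $n$ vertices and $1\le k\le n$.
Add $n$ isolated vertices, which raises the independence number by $n$.
Then add $2k-1$ vertices adjacent to all other vertices, which creates an edge and leaves the independence number unchanged.
The result is an equivalent instance with $q=n+k$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{BBRT}}]\label{thm:main}
\textsc{Plurality-One Winner Determination} is NP-hard on DAGs that have three alternatives, outdegree at most two, and depth at most two.
\end{theorem}

\begin{proof}
Let $H$ be a graph with $2q-1$ vertices and $m\ge1$ edges.
We build an election graph with alternatives $r$, $s$, and $t$ (see Figure~\ref{fig:main}):
\begin{itemize}
\item Each vertex of $H$ is an agent that approves $s$ and $t$ and has $m-1$ followers.
\item Each edge of $H$ is an agent that approves its two endpoints.
\item The alternative $r$ has $qm$ followers.
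\end{itemize}
This is a DAG of outdegree and depth two, and it can be built in polynomial time.
In every delegation, $r$ gets $qm$ votes, and each vertex together with its followers gives $m$ votes to $s$ or $m$ votes to $t$.
By Lemma~\ref{lem:pad}, it suffices to show that $H$ has an independent set of size $q$ if and only if $r$ wins in some delegation.

$(\Rightarrow)$
Let the $q$ independent vertices vote for $s$ and the other $q-1$ vertices for $t$.
Every edge has an endpoint that votes for $t$; let it delegate to such an endpoint.
Then $s$ gets $qm$ votes and $t$ gets $(q-1)m+m=qm$ votes, so $r$ is a winner.

$(\Leftarrow)$
Take a delegation in which $r$ wins.
Some $q$ of the $2q-1$ vertices vote for the same alternative, and with their followers they give it $qm$ votes.
An edge between two of them would also have to vote for this alternative, which would then beat $r$.
So these $q$ vertices are independent.
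\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[
 v/.style={draw,circle,minimum size=7mm,inner sep=0pt},
 f/.style={draw,rectangle,minimum size=2.5mm,inner sep=0pt},
 kept/.style={->,>=latex,very thick},
 unused/.style={->,>=latex,gray,dashed}]
\node[v] (e1) at (1.5,1.4) {$e_1$};
\node[v] (e2) at (4.5,1.4) {$e_2$};
\node[v] (w1) at (0,0) {$w_1$};
\node[v] (w2) at (3,0) {$w_2$};
\node[v] (w3) at (6,0) {$w_3$};
\node[v] (s) at (1.5,-1.6) {$s$};
\node[v] (t) at (4.5,-1.6) {$t$};
\node[v] (r) at (9.3,-1.6) {$r$};
\node[f] (f1) at (-1.1,0) {};
\node[f] (f2) at (1.9,0) {};
\node[f] (f3) at (7.1,0) {};
\foreach \i in {1,2,3,4}{
 \node[f] (g\i) at ({7.8+0.6*\i},0) {};
 \draw[kept] (g\i) -- (r);}
\foreach \x/\y in {f1/w1,f2/w2,f3/w3,e1/w2,e2/w2,w1/s,w3/s,w2/t}
 {\draw[kept] (\x) -- (\y);}
\foreach \x/\y in {e1/w1,e2/w3,w1/t,w3/t,w2/s}
 {\draw[unused] (\x) -- (\y);}
\end{tikzpicture}
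\caption{The election graph for the path $w_1w_2w_3$, where $q=m=2$. Squares are followers. The solid arcs form the delegation for the independent set $\{w_1,w_3\}$, which gives every alternative four votes.}
\label{fig:main}
\end{figure}

The intermediate result of Bentert et al.~\cite[Proposition~2]{BBRT} follows as well.
Without $r$ and its followers there are $2qm$ agents, so $s$ and $t$ tie exactly if neither gets more than $qm$ votes.
Hence \textsc{Equal Power Delegation} is NP-hard on DAGs of outdegree and depth at most two.
Also, Theorem~\ref{thm:main} remains true if $r$ has to be the only winner: give $r$ one more follower.

\section{Election Bribery}\label{sec:bribe}

We now allow the election graph to be edited before a delegation is selected.

\problemdef{Majority/Plurality-One/All Election Bribery}
{An election graph $G$, an alternative $s$, and a budget $k$.}
{Can at most $k$ arc insertions and deletions turn $G$ into an election graph $G^*$ with the same sinks such that $s$ is a majority/plurality winner in some/every delegation of $G^*$?}

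Both reductions start from a graph $H=(W,E)$ with $n$ vertices and an integer $k$ with $2\le k\le n$, which also serves as the budget.
Each describes a \emph{core}, which is an election graph with alternatives $s$ and $t$, and a \emph{target} $x$.
If the core has $N$ agents, then we obtain $G$ by giving $N$ followers to $s$ and $2x$ followers to $t$.
There are now $2(N+x)$ agents, so under either rule $s$ wins exactly if it gets at least $N+x$ votes.
In both cases, $G$ will be a DAG of outdegree and depth at most two that can be built in polynomial time.

Given $G^*$, we call an agent \emph{bribed} if its outgoing arcs differ from those in $G$.
At most $k$ agents are bribed.
We begin with the \textsc{All} variant, for which we use the same core as~\cite{BBRT}.

\begin{theorem}[{\cite[Theorem~2]{BBRT}}]\label{thm:all}
On DAGs that have two alternatives and outdegree and depth at most two, \textsc{Majority/Plurality-All Election Bribery} is NP-hard and W[1]-hard with respect to $k$.
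\end{theorem}

\begin{proof}
We start from an instance $\langle H,k\rangle$ of \textsc{Clique}.
In the core, each vertex of $H$ approves $s$ and $t$, and each edge approves its endpoints.
The target is $x=k+\binom k2$.

$(\Rightarrow)$
Delete the arcs from the $k$ vertices of a clique to $t$.
These vertices, the $\binom k2$ edges between them, and the $N$ followers of $s$ now vote for $s$ in every delegation.

$(\Leftarrow)$
Let $s$ win in every delegation of $G^*$, and let $K\subseteq W$ be the set of bribed vertices.
Consider a delegation in which all agents that can reach $t$ follow shortest paths to $t$, and all others follow shortest paths to $s$.
An unbribed agent can reach $t$ unless it is a follower of $s$ or an edge inside $K$.
Counting the votes for $s$ gives
\[
N+k+\tbinom k2\;\le\;N+k+e(K).
\]
Since $|K|\le k$ and $k\ge2$, the set $K$ is a clique of size $k$.
\end{proof}

For the \textsc{One} variant, the proof in~\cite{BBRT} relies on the hardness of \textsc{Independent Set} on regular graphs.
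We even out the degrees with followers instead, a device known from the hardness proof for \textsc{Partial Vertex Cover}~\cite{GNW}.

\begin{theorem}[{\cite[Theorem~3]{BBRT}}]\label{thm:one}
On DAGs that have two alternatives and outdegree and depth at most two, \textsc{Majority/Plurality-One Election Bribery} is NP-hard and W[1]-hard with respect to $k$.
\end{theorem}

\begin{proof}
We start from an instance $\langle H,k\rangle$ of \textsc{Independent Set}.
In the core, each vertex $w$ of $H$ approves only $t$ and has $n-\deg(w)$ followers, and each edge approves its endpoints.
Thus, for every $K\subseteq W$, exactly $n|K|-e(K)$ agents approve a member of $K$.
The target is $x=k+nk$.

$(\Rightarrow)$
Insert arcs to $s$ from the vertices of an independent set $K$ of size $k$.
The graph remains a DAG.
Let these vertices vote for $s$, and let the $nk$ agents that approve one of them delegate to it.
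Then $s$ gets $N+k+nk$ votes.

$(\Leftarrow)$
Let $s$ win in some delegation of $G^*$, and let $K\subseteq W$ be the set of bribed vertices.
The vertices in $W\setminus K$ vote for $t$.
Hence an unbribed agent votes for $t$ unless it is a follower of $s$ or approves a member of $K$ in $G$.
Counting the votes for $s$ gives
\[
N+k+nk\;\le\;N+k+n|K|-e(K).
\]
Since $|K|\le k$, we get $|K|=k$ and $e(K)=0$.
\end{proof}

\paragraph{Paying per agent.}
The forward directions above change the arcs of exactly $k$ agents, and the backward directions use the budget only to bound the number of bribed agents.
So the same proofs cover the second cost model of~\cite{BBRT}, in which the budget counts agents rather than arcs.

\section{Conclusion and Future Work}

We have reproved the three hardness theorems of Bentert et al.~\cite{BBRT} under their original restrictions.
For winner determination, the simplification comes from asking for an independent set that contains a majority of the vertices, since one of two rivals always receives such a majority.

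Our reduction, like the original one, gives each vertex of the input graph a number of followers that grows with the graph.
It would be interesting to know whether there is an equally simple reduction of linear size, and whether the problem stays hard at depth two when each agent is approved by only a constant number of others.

\end{document}
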